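# GLOBAL INNER PRODUCT FREE CONJUGATE GRADIENT METHOD WITH A FIXED NUMBER OF JACOBI SWEEPS: CONVERGENCE AND WORST CASE

Claude

*Autonomous unpublished manuscript*

The GIPF-CG method of Gu, Liu, Mo and Chi avoids global communication by applying a few Jacobi sweeps to the small systems of the MSD-CG method. We ask how many sweeps are needed to keep the steepest descent guarantee. Let $A$ be symmetric positive definite with condition number $\kappa$ and block diagonal part $D$, and let $m$ sweeps be made from zero, in exact arithmetic. If $A\le(2-\delta)D$ with $\delta>0$, every $m\ge1$ gives convergence, and $O(\kappa+\kappa/(m\delta))$ iterations reduce the energy norm of the error by a factor of four. This order is attained whenever $m\delta$ and $1/\kappa$ are below an absolute constant. For two-colourable partitions, with $m/\kappa$ below an absolute constant, the worst case has order $\kappa^2/m$. The method can therefore be far slower than steepest descent. In contrast, one sweep damped by $1/\chi$ gives $O(\chi\kappa)$ iterations on every $\chi$-colourable partition.

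*Keywords*: Linear systems; Conjugate gradient-type method; Inner iteration; Worst-case convergence; Global communication

*AMS Subject Classifications*: 65F10; 65Y05

*C.R. Category*: G1.3

## 1 THE METHOD AND SOME ESTIMATES

Gu, Liu, Mo and Chi introduced the multiple search direction conjugate gradient (MSD-CG) method and its global inner product free (GIPF-CG) version in Ref. [5]. Section 2 of Ref. [6] announces that both are at least as fast as steepest descent, and Theorem 2.2 there states this bound for MSD-CG. Theorem 2.3 there, on GIPF-CG, contains no rate, and its proof takes as many inner iterations as an accuracy requirement demands. The experiments, however, recommend only two to four Jacobi sweeps. We ask what can be guaranteed when the number of sweeps is fixed.

We know of no earlier answer. The enlarged CG methods of Ref. [4] restore optimality by orthogonalization, which requires global communication. Flexible CG methods [3, 8] perturb the preconditioner but keep an exact line search, and their worst case is exactly that of steepest descent [7]. Ref. [2] applies a fixed number of Gauss–Seidel sweeps to the Gram systems of $s$-step CG, a different recurrence that retains global inner products.

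Let $A$ be symmetric positive definite (SPD), $Ax^*=b$, $e^k=x^*-x^k$ and $r^k=Ae^k$. Unmarked norms are Euclidean, and inequalities between symmetric matrices refer to their quadratic forms. The unknowns are divided into $L$ subdomains with coordinate projections $T_1,\dots,T_L$, and $D=\sum_lT_lAT_l$. The partition is *$\chi$-colourable* if the subdomains can be given $\chi$ colours so that $T_lAT_{l'}=0$ for distinct subdomains of the same colour.

Put $p^0=r^0$. Let the columns of $P_k$ be the nonzero vectors among $T_1p^k,\dots,T_Lp^k$, and let $C_k=P_k^{\mathrm T}AP_k$. One MSD-CG step is

$$C_k\alpha^k=P_k^{\mathrm T}r^k,\qquad x^{k+1}=x^k+P_k\alpha^k, \tag{1}$$

$$C_k\beta^k=-P_k^{\mathrm T}Ar^{k+1},\qquad p^{k+1}=r^{k+1}+P_k\beta^k. \tag{2}$$

If $p^k=0$, both corrections are zero. In the GIPF-CG method, each small system $C_ky=f$ is replaced by $m\ge1$ sweeps

$$y\leftarrow y+\Delta_k^{-1}(f-C_ky),\qquad \Delta_k=P_k^{\mathrm T}BP_k. \tag{3}$$

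Here $B$ is a block diagonal SPD matrix, so $\Delta_k$ is diagonal and a sweep involves only neighbouring subdomains. The choice $B=D$ is the Jacobi iteration of Ref. [6], and we call it the *plain* method. The choice $B=\chi D$ damps each sweep by $1/\chi$. Ref. [6] does not specify the starting vector of the sweeps; we always take $y=0$.

*Basic assumption* $A\le(2-\delta)B$ for some $\delta\in(0,1]$.

LEMMA 1.1 *Let $F_k=I-P_k\Delta_k^{-1}P_k^{\mathrm T}A$. Then*

$$e^{k+1}=F_k^me^k,\qquad p^{k+1}=F_k^mr^{k+1}. \tag{4}$$

*The range of $P_k$ has an $A$-orthonormal and $B$-orthogonal basis $\{v_i\}$ such that*

$$F_kv_i=\mu_iv_i,\qquad \|v_i\|_B^2=\frac1{1-\mu_i},$$

*and $F_k$ is the identity on the $A$-orthogonal complement of this range. Under the basic assumption, $\delta-1\le\mu_i<1$.*

*Proof* The sweeps return $\Phi_kf$, where $\Phi_k=\sum_{i=0}^{m-1}(I-\Delta_k^{-1}C_k)^i\Delta_k^{-1}$. Since $F_kP_k=P_k(I-\Delta_k^{-1}C_k)$,

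$$I-F_k^m=\sum_{i=0}^{m-1}F_k^i(I-F_k)=P_k\Phi_kP_k^{\mathrm T}A.$$

This gives Eq. (4). Now take a $C_k$-orthonormal basis of solutions of $C_ky_i=(1-\mu_i)\Delta_ky_i$, and put $v_i=P_ky_i$. These vectors have the stated properties. The bounds follow from $1-\mu_i=\|v_i\|_A^2/\|v_i\|_B^2$. ■

Rescaling the columns of $P_k$ does not change $F_k$, so it does not change the iteration.

LEMMA 1.2 *Let $0<\delta\le1$, $\theta=1+1/(2m\delta)$ and $\delta-1\le\mu<1$. Then*

$$\frac1{1-\mu^{2m}}\le\theta+\frac1{2m(1-\mu)}, \tag{5}$$

$$(1-\mu^m)^2\mu^{2m}\le4\theta(1-\mu^{2m}), \tag{6}$$

$$(1-\mu^m)^2\le2m(1-\mu). \tag{7}$$

*Proof* For $t=|\mu|$ we have $1-t^{2m}\ge2m(1-t)t^{2m}$, and hence

$$\frac1{1-t^{2m}}\le1+\frac1{2m(1-t)}.$$

This proves Eq. (5) for both signs of $\mu$. For $\mu<0$ it also gives $\theta(1-\mu^{2m})\ge1$, while the left side of Eq. (6) is at most 4. For $\mu\ge0$ that left side is at most $1-\mu^m\le1-\mu^{2m}$. Finally, Eq. (7) follows from $0\le1-\mu^m\le\min\{2,m(1-\mu)\}$. ■

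Write

$$d_k=\|e^k\|_A^2-\|e^{k+1}\|_A^2,\qquad \Gamma=7+\frac5{2m\delta}+\frac{\|B\|}{m\|A\|}.$$

THEOREM 1.1 *Under the basic assumption, $d_k\ge0$ and*

$$\|r^{k+1}\|^2\le\Gamma\|A\|(d_k+d_{k+1}),\qquad k\ge0. \tag{8}$$

*Proof* Put $r=r^{k+1}$, $p=p^{k+1}$ and $w=r-p$. Using the basis of Lemma 1.1 at step $k$, let $s_i=(e^k,v_i)_A$ and $t_i=(r,v_i)_A$. Then $\sum t_i^2\le\|r\|_A^2$, and Eq. (4) gives

$$d_k=\sum_i(1-\mu_i^{2m})s_i^2\ge0,\qquad (r,v_i)=\mu_i^ms_i,\qquad w=\sum_i(1-\mu_i^m)t_iv_i.$$

The Cauchy–Schwarz inequality and Eq. (6) imply

$$(r,w)^2\le4\theta\,d_k\|r\|_A^2. \tag{9}$$

By Eq. (7), $\|w\|_B^2\le2m\|r\|_A^2$. Since also $\|F_k\|_A\le1$,

$$\|p\|_A\le\|r\|_A,\qquad \|p\|_B^2\le2\|r\|_B^2+4m\|r\|_A^2. \tag{10}$$

Let primes denote the corresponding quantities at step $k+1$, so that $s_i'=(r,v_i')$. The vector $p$ lies in the range of $P_{k+1}$, say $p=\sum f_iv_i'$. From Eqs. (5) and (10),

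$$\begin{aligned}(r,p)^2=\Big(\sum_is_i'f_i\Big)^2&\le d_{k+1}\sum_i\frac{f_i^2}{1-(\mu_i')^{2m}}
\le d_{k+1}\Big(\theta\|p\|_A^2+\frac{\|p\|_B^2}{2m}\Big)\\
&\le d_{k+1}\Big((\theta+2)\|r\|_A^2+\frac{\|r\|_B^2}{m}\Big).\end{aligned} \tag{11}$$

Now $\|r\|^2=(r,w)+(r,p)$. Combining Eqs. (9) and (11) by the Cauchy–Schwarz inequality, we obtain

$$\|r\|^4\le(d_k+d_{k+1})\Big((5\theta+2)\|r\|_A^2+\frac{\|r\|_B^2}{m}\Big)\le(d_k+d_{k+1})\,\Gamma\|A\|\,\|r\|^2. \qquad ■$$

*Remark* With exact small solves, $(r,p)=\|r\|^2$ and $\|p\|_A\le\|r\|_A$. Each step then gains at least as much as a steepest descent step, a comparison used in Refs. [3, 6, 7]. With finitely many sweeps the first relation is lost. Equation (9) says that a large defect in it forces a large gain in the preceding step. This is why we treat two steps together.

## 2 CONVERGENCE OF THE GIPF-CG METHOD

We now turn Eq. (8) into a rate, and then show that the basic assumption cannot be dropped.

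THEOREM 2.1 *Under the basic assumption, for every $m\ge1$ and every $x^0$,*

$$\|e^k\|_A^2\le\Big(1+\frac1{\Gamma\kappa(A)}\Big)^{-\lfloor k/2\rfloor}\|e^0\|_A^2. \tag{12}$$

*Proof* We have $\|r^{k+1}\|^2\ge\lambda_{\min}(A)\|e^{k+1}\|_A^2\ge\lambda_{\min}(A)\|e^{k+2}\|_A^2$. Thus Eq. (8) gives

$$\|e^{k+2}\|_A^2\le\Gamma\kappa(A)\big(\|e^k\|_A^2-\|e^{k+2}\|_A^2\big).$$

This proves Eq. (12) for even $k$. The odd case follows from $d_k\ge0$. ■

COROLLARY 2.1 *Let $A$ be SPD. For every $m\ge1$, Eq. (12) holds*

(i) *for the plain method, with $\Gamma\le8+5/(2m\delta)$, if $A\le(2-\delta)D$ and $0<\delta\le1$;*

(ii) *for the plain method, with $\Gamma\le8+5\kappa(A)/(2m)$, if the partition is two-colourable;*

(iii) *for $B=\chi D$, with $\Gamma\le10+\chi$, if the partition is $\chi$-colourable.*

*Proof* Part (i) follows from $\|D\|\le\|A\|$. The other parts use standard colouring arguments (cf. Refs. [9, 10]).

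For (ii), let $J$ be $I$ on one colour and $-I$ on the other. Then

$$2D-A=JAJ\ge\lambda_{\min}(A)I\ge D/\kappa(A),$$

so (i) applies with $\delta=1/\kappa(A)$.

For (iii), split $x$ into its colour parts $x_1,\dots,x_\chi$. Then $\|x\|_A^2\le\chi\sum\|x_i\|_A^2=\chi\|x\|_D^2$, so we may take $\delta=1$. ■

*Remark* A rectangular array of subdomains is two-colourable for a five point scheme and four-colourable for a nine point scheme.

THEOREM 2.2 *Fix $m\ge1$, an SPD matrix $A$ and a partition. The plain method converges from every starting vector for every matrix $S^{\mathrm T}AS$, with $S$ block diagonal and nonsingular, if and only if $\lambda_{\max}(D^{-1}A)<2$.*

*Proof* The number $\Lambda=\lambda_{\max}(D^{-1}A)$ is unchanged by these scalings. Sufficiency therefore follows from Corollary 2.1(i).

Suppose $\Lambda\ge2$, and take $S=D^{-1/2}$. The scaled matrix has block diagonal part $I$ and an eigenpair $(\Lambda,v)$. If $p^k$ is a nonzero multiple of $v$, then $P_k\Delta_k^{-1}P_k^{\mathrm T}$ is the orthogonal projection onto a space containing $v$. Hence $F_kv=(1-\Lambda)v$. Starting from $e^0=v$, Eq. (4) shows inductively that every $p^k$ is such a multiple and that $e^k=(1-\Lambda)^{mk}v$. This does not tend to zero. ■

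## 3 WORST CASE OF THE GIPF-CG METHOD

Suppose $\kappa(A)\le\kappa$ and $A\le(2-\delta)D$. For a fixed error reduction, steepest descent needs $O(\kappa)$ steps and the block Jacobi method needs $O(\kappa+1/\delta)$. Corollary 2.1(i) contains the *product* of $\kappa$ and $1/\delta$. We show that the plain method attains this product.

The idea is to keep the right side of Eq. (1) close to an eigenvector of the inner Jacobi matrix whose eigenvalue is close to $-1$. The sweeps then remove very little energy, although the error is large compared with the residual. The difficulty is to make Eq. (2) maintain this situation forever. We construct an orbit that repeats up to a reflection and a contraction. Crowder and Wolfe [1] used a self-similar orbit for CG with a nonstandard first direction. Ours starts from $p^0=r^0$.

Let $\eta,\varepsilon>0$. Throughout this section, $m\eta+\varepsilon$ is smaller than a suitable absolute constant. The symbol $o(1)$ denotes a quantity tending to zero with $m\eta+\varepsilon$, *uniformly in $m$*, and $X\simeq Y$ means $X-Y=o(1)$.

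We choose a symmetric $\ell\times\ell$ matrix $N$ and an integer $j$ according to the parity of $m$.

*Even $m$* Take $\ell=3$, $j=1$ and

$$N=-(1-\eta)zz^{\mathrm T}-(3/4)^{1/m}yy^{\mathrm T},$$

using the orthonormal basis $z=\frac13(1,2,2)^{\mathrm T}$, $y=\frac13(2,-2,1)^{\mathrm T}$, $v=\frac13(2,1,-2)^{\mathrm T}$.

*Odd $m$* Take $\ell=2$, $j=2$ and

$$N=-(1-\eta)zz^{\mathrm T}+\tfrac12vv^{\mathrm T},$$

using the orthonormal basis $z=(1,2)^{\mathrm T}/\sqrt5$, $v=(2,-1)^{\mathrm T}/\sqrt5$.

In both cases put

$$C=I-N,\qquad W=N^m,\qquad \Phi=C^{-1}(I-W),\qquad V=W^j,$$

$$\omega=1-(1-\eta)^{jm},\qquad \rho=1-\varepsilon\omega.$$

Then $0<\omega\le2m\eta$ and $\frac12I\le C\le2I$. Also $I+N\ge\eta I$, because $1-(3/4)^{1/m}\ge1/(4m)$. We have $Vz=(1-\omega)z$, and the other eigenvalues of $V$ lie in $[0,3/4]$.

Let $g$ be the first unit vector of $\mathbb R^\ell$, and define $a$ by

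$$\frac1a=\frac{2\rho}{1+\rho}\,g^{\mathrm T}C^{-1}(I-V)(\rho I-V)^{-1}g. \tag{13}$$

We write vectors of $\mathbb R^{\ell+1}$ as $(f;\xi)$, with $f\in\mathbb R^\ell$ and $\xi\in\mathbb R$. Set

$$H=\begin{pmatrix}C-agg^{\mathrm T}&0\\0&a\end{pmatrix},\qquad
K=\begin{pmatrix}I+N-\frac\eta2gg^{\mathrm T}&0\\0&\frac\eta2\end{pmatrix},\qquad G=\frac{H+K}2,$$

$$Q_\pm=\begin{pmatrix}I\\ \pm g^{\mathrm T}\end{pmatrix},\qquad U=\begin{pmatrix}I&0\\0&-1\end{pmatrix},\qquad R=I-HQ_+\Phi Q_+^{\mathrm T}.$$

Thus $G=\operatorname{diag}(1-s,1,\dots,1,s)$ with $s=a/2+\eta/4$, and

$$Q_\pm^{\mathrm T}HQ_\pm=C,\qquad Q_\pm^{\mathrm T}GQ_\pm=I. \tag{14}$$

LEMMA 3.1 *We have $1/a\simeq g^{\mathrm T}C^{-1}g$ and*

$$\frac{\varepsilon}{80}I\le H\le2I,\qquad \frac\eta2I\le K\le2I,\qquad 0<G\le I. \tag{15}$$

*Moreover, there is a vector $u\simeq(z;0)$ satisfying exactly*

$$R^ju=\rho Uu. \tag{16}$$

*Proof* Equation (13) can be rewritten as

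$$\frac1a-g^{\mathrm T}C^{-1}g=\frac{1-\rho}{1+\rho}\,g^{\mathrm T}C^{-1}(\rho I+V)(\rho I-V)^{-1}g.$$

Expand the right side in the eigenvectors of $N$. Since $\rho-(1-\omega)=\omega(1-\varepsilon)$, the term belonging to $z$ is $\varepsilon(z_1^2/2+o(1))$. The other terms are $O(\varepsilon\omega)$. This proves the first assertion. As $a\ge1/2+o(1)$ and $z_1^2\ge1/9$, it also gives $1-ag^{\mathrm T}C^{-1}g\ge\varepsilon/40$.

The Cauchy–Schwarz inequality gives $gg^{\mathrm T}\le(g^{\mathrm T}C^{-1}g)C$. Hence $C-agg^{\mathrm T}\ge(\varepsilon/40)C$, which proves the lower bound for $H$. The lower bound for $K$ follows from $I+N\ge\eta I$. Therefore $G>0$, so $0<s<1$ and $G\le I$. The upper bounds follow from $H+K=2G$.

Now put

$$\xi=\frac{\omega}{2z_1},\qquad h=2\rho\xi(\rho I-V)^{-1}g,\qquad u=(h-\xi g;\xi).$$

The same expansion gives $h\simeq z$, so $u\simeq(z;0)$. By Eq. (14), $Q_+^{\mathrm T}R=WQ_+^{\mathrm T}$. Consequently

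$$R^j=I-HQ_+C^{-1}(I-V)Q_+^{\mathrm T}.$$

Since $Q_+^{\mathrm T}u=h$,

$$Q_+^{\mathrm T}R^ju=Vh=\rho(h-2\xi g)=Q_+^{\mathrm T}(\rho Uu).$$

By Eq. (13), the last entry of $R^ju$ is

$$\xi-ag^{\mathrm T}C^{-1}(I-V)h=\xi-(1+\rho)\xi=-\rho\xi.$$

A vector is determined by its last entry and its image under $Q_+^{\mathrm T}$, so Eq. (16) follows. ■

We next build the linear system. Let $q\in\{2,3\}$, let $\mathbf 1\in\mathbb R^q$ be the vector of ones, and put $\Pi=\mathbf 1\mathbf 1^{\mathrm T}/q$. For a positive diagonal matrix $M$, to be chosen below, define

$$A=(I_q\otimes M^{1/2})\big[\Pi\otimes H+(I_q-\Pi)\otimes H'\big](I_q\otimes M^{1/2}),\qquad H'=\frac{qG-H}{q-1}. \tag{17}$$

Here $H'=K$ if $q=2$, and $H'=(G+K)/2$ if $q=3$. Thus $A$ is SPD.

In each of the $q$ copies of $\mathbb R^{\ell+1}$, take the subdomains $\{1,\ell+1\},\{2\},\dots,\{\ell\}$. The block of $A$ belonging to one copy is the diagonal matrix $M^{1/2}GM^{1/2}$. Hence the copies give a $q$-colouring, and $D=I_q\otimes M^{1/2}GM^{1/2}$.

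We say that the plain method is in the *state* $(w,\pm)$ at step $k$ if

$$r^k=\mathbf 1\otimes M^{1/2}w,\qquad p^k=\mathbf 1\otimes M^{-1/2}Q_\pm f$$

for some $f$ without zero entries. In such a state no $T_lp^k$ vanishes, and

$$\|e^k\|_A^2=q\,\|w\|_{H^{-1}}^2. \tag{18}$$

Because $p^0=r^0$, the method can be started in $(w,+)$ whenever $Mw$ has no zero entry and its first and last entries are equal.

LEMMA 3.2 *Suppose the state is $(w,+)$. Write $MRw=(\tau;\tau_0)$ and*

$$\pi=W\tau+a(\tau_1-\tau_0)\Phi g. \tag{19}$$

*Assume that $\pi$ has no zero entry. If $\tau_0=\tau_1$, the next state is $(Rw,+)$. If*

$$2\pi_1=\tau_1-\tau_0, \tag{20}$$

*the next state is $(Rw,-)$. Any transition between states remains valid when both vectors are multiplied by $\rho U$ and both signs are reversed.*

*Proof* After rescaling its columns, $P_k=I_q\otimes M^{-1/2}Q_+$. For every $x$,

$$A(\mathbf 1\otimes M^{-1/2}x)=\mathbf 1\otimes M^{1/2}Hx.$$

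By Eq. (14), $\Delta_k=I$ and $C_k(\mathbf 1\otimes f)=\mathbf 1\otimes Cf$. The sweeps therefore map $\mathbf 1\otimes f$ to $\mathbf 1\otimes\Phi f$. It follows that

$$r^{k+1}=\mathbf 1\otimes M^{1/2}Rw,\qquad p^{k+1}=\mathbf 1\otimes M^{-1/2}(I-Q_+\Phi Q_+^{\mathrm T}H)MRw.$$

Since $Q_+^{\mathrm T}H(\tau;\tau_0)=C\tau-a(\tau_1-\tau_0)g$,

$$(I-Q_+\Phi Q_+^{\mathrm T}H)(\tau;\tau_0)=(\pi;\ \pi_1-\tau_1+\tau_0).$$

This equals $Q_+\pi$ in the first case and $Q_-\pi$ in the second. The last assertion holds because the update formulas are linear in $w$, $U$ commutes with $H$ and $M$, and $UQ_\pm=Q_\mp$. ■

It remains to choose $M$ so that the method follows Eq. (16). None of $H$, $R$ and $u$ depends on $M$.

PROPOSITION 3.1 *If $m$ is even, there are a positive diagonal $M$ with $\kappa(M)\le7$ and an $e^0\ne0$ such that no $T_lp^k$ vanishes and $\|e^k\|_A\ge\frac12\rho^k\|e^0\|_A$ for all $k$.*

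*Proof* Put $t=1/(1+(3/4)^{1/m})\in[1/2,1]$. Then

$$W\simeq\frac1{36}\begin{pmatrix}16&-4&14\\-4&28&10\\14&10&19\end{pmatrix},\qquad \Phi\simeq\frac t4yy^{\mathrm T}+vv^{\mathrm T},$$

$$a\simeq\frac{18}{9+8t}\in\Big[\frac{18}{17},\frac{18}{13}\Big],\qquad a\Phi_{11}\simeq\gamma:=\frac{8+2t}{9+8t}\in\Big[\frac{10}{17},\frac9{13}\Big].$$

Take $M=\operatorname{diag}(1,\sigma,1,1)$ and consider the state $(u,+)$. By Eq. (16), for bounded $\sigma$,

$$MRu\simeq\tfrac13(1,2\sigma,2;0),\qquad 3\pi_1\simeq\frac{11-2\sigma}9+\gamma.$$

Equation (20) is affine in $\sigma$. After multiplication by $3/2$, its coefficients differ by $o(1)$ from those of $(11-2\sigma)/9+\gamma=1/2$. It therefore has an exact solution

$$\sigma\simeq\frac{13}4+\frac{9\gamma}2,$$

and this solution lies in $[5,7]$. We have $3\pi_1\simeq1/2$. Since $a\|\Phi\|\le3/2$,

$$3\pi_2\ge\frac{16+56\sigma}{36}-\frac32+o(1)>1,\qquad 3\pi_3\ge\frac{52+20\sigma}{36}-\frac32+o(1)>1.$$

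Thus $(u,+)$ leads to $(\rho Uu,-)$.

To enter this orbit from $p^0=r^0$, put

$$u^0=u+\zeta HQ_+v=u+\zeta(v-av_1g;\ av_1).$$

Because $RHQ_+v=HQ_+Wv=0$, we have $Ru^0=Ru$. The first and last entries of $u^0$ are equal for a value $\zeta\simeq1/(4a-2)$, which lies in $[1/4,1/2]$. For this value,

$$u^0\simeq\tfrac13(2a\zeta,\ 2+\zeta,\ 2-2\zeta;\ 2a\zeta)$$

has positive entries. Hence the method can start in $(u^0,+)$. By Lemma 3.2, its state at every step $k\ge1$ has the vector $(\rho U)^ku$.

Finally, $\|u\|_{H^{-1}}\ge\|u\|/\sqrt2\ge1/2$ and $\|HQ_+v\|_{H^{-1}}^2=v^{\mathrm T}Cv=1$. Thus $\|u^0\|_{H^{-1}}\le2\|u\|_{H^{-1}}$, and Eq. (18) gives the assertion. ■

PROPOSITION 3.2 *The conclusion of Proposition* 3.1 *also holds if $m$ is odd.*

*Proof* Put $t=2^{-m}\in(0,1/2]$. Then $a\simeq10/17$ and

$$W\simeq\frac15\begin{pmatrix}4t-1&-2-2t\\-2-2t&t-4\end{pmatrix},\qquad
\Phi\simeq\frac15\begin{pmatrix}9-8t&4t-2\\4t-2&6-2t\end{pmatrix}.$$

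Since $\Phi z\simeq z$ and $Cz\simeq2z$,

$$u^0:=Ru\simeq-\frac1{\sqrt5}\Big(\frac7{17},\ 2;\ \frac{10}{17}\Big).$$

Take $M=\operatorname{diag}(1,\sigma,\nu)$, where $\nu\simeq7/10$ is the ratio of the first entry of $u^0$ to its last entry. For every $\sigma>0$, the method can start in $(u^0,+)$.

Consider the step from $(u^0,+)$. By Eq. (16), $Ru^0=\rho Uu$. Hence $MRu^0\simeq(1,2\sigma;0)/\sqrt5$ for bounded $\sigma$, and Eq. (19) gives

$$\begin{aligned}5\sqrt5\,\pi_1&\simeq4t-1-4(1+t)\sigma+\tfrac{10}{17}(9-8t),\\
5\sqrt5\,\pi_2&\simeq-2-2t-2(4-t)\sigma+\tfrac{10}{17}(4t-2).\end{aligned}$$

Equation (20) is again affine in $\sigma$. Up to $o(1)$ in its coefficients, it requires the first right side to equal $5/2$. It has an exact solution

$$\sigma\simeq\frac{61-24t}{136(1+t)},$$

which lies in $[1/5,1/2]$. The second right side is at most $-2$. Thus $\pi$ has no zero entry, and $(u^0,+)$ leads to $(\rho Uu,-)$.

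Now consider the step from $(u,+)$. Here $MRu=Mu^0$, so $\tau_0=\tau_1$ exactly and $\tau\simeq-(7/17,2\sigma)^{\mathrm T}/\sqrt5$. Therefore

$$5\sqrt5\,\pi=5\sqrt5\,W\tau\simeq\Big(\frac{75-80t}{34},\ \ \frac{14(1+t)}{17}+2(4-t)\sigma\Big)^{\mathrm T}.$$

Both entries on the right exceed 1. Hence $(u,+)$ leads to $(u^0,+)$. By symmetry, $(\rho Uu,-)$ leads to $(\rho Uu^0,-)$.

The state at step $2i$ consequently has the vector $(\rho U)^iu^0$, and the state at step $2i+1$ has the vector $(\rho U)^{i+1}u$. We have $\|e^{2i}\|_A=\rho^i\|e^0\|_A$. Since $H<2G$ and $H'<2G$, the basic assumption holds for some $\delta>0$, so the error norms are nonincreasing. Thus

$$\|e^k\|_A\ge\rho^{\lceil k/2\rceil}\|e^0\|_A\ge\rho^k\|e^0\|_A.$$

Finally, $\kappa(M)\le5$. ■

THEOREM 3.1 *There are absolute constants $c_0,c_1>0$ such that the following statements hold for the plain method and every $m\ge1$.*

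(i) *Let $\kappa\ge1/c_0$ and $0<\delta\le c_0/m$. There are an SPD matrix of order at most* 12, *a three-colourable partition and an $e^0\ne0$ such that $\kappa(A)\le\kappa$, $A\le(2-\delta)D$ and*

$$\|e^k\|_A\ge\frac12\Big(1-\frac{c_1m\delta}{\kappa}\Big)^k\|e^0\|_A,\qquad k\ge0.$$

(ii) *Let $m\le c_0\kappa$. There are an SPD matrix of order at most* 8, *a two-colourable partition and an $e^0\ne0$ such that $\kappa(A)\le\kappa$ and*

$$\|e^k\|_A\ge\frac12\Big(1-\frac{c_1m}{\kappa^2}\Big)^k\|e^0\|_A,\qquad k\ge0.$$

*In both cases $T_lp^k\ne0$ for all $l$ and $k$.*

*Proof* Use Eq. (17) and Proposition 3.1 or 3.2, with $\varepsilon=5000/\kappa$. Recall that $\rho\ge1-2m\eta\varepsilon$.

For (i), take $q=3$ and $\eta=2\delta$. Then $H/4\le G/2\le H'\le3G/2$. By Eq. (15), the spectrum of the bracket in Eq. (17) lies in $[\varepsilon/320,2]$. Hence $\kappa(A)\le7\cdot640/\varepsilon\le\kappa$. Moreover,

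$$H=2G-K\le(2-\delta)G,\qquad H'\le(2-\delta)G,$$

so $A\le(2-\delta)D$.

For (ii), take $q=2$ and $\eta=\varepsilon$. Now $H'=K$, and the spectrum of the bracket lies in $[\varepsilon/80,2]$. Again $\kappa(A)\le\kappa$.

In both cases, a sufficiently small $c_0$ makes $m\eta+\varepsilon$ as small as the construction requires. ■

Define the *worst-case count* of a class of problems to be the least $k$ such that $\|e^k\|_A\le\frac14\|e^0\|_A$ for every member of the class and every starting vector.

COROLLARY 3.1 *Consider the plain method on SPD matrices with $\kappa(A)\le\kappa$.*

(i) *For $\kappa\ge1/c_0$ and $0<\delta\le c_0/m$, the worst-case count subject to $A\le(2-\delta)D$ is $\Theta(\kappa/(m\delta))$.*

(ii) *For $m\le c_0\kappa$, the worst-case count for two-colourable partitions is $\Theta(\kappa^2/m)$.*

*The implied constants are absolute. Both statements remain true if $A$ is required to have unit diagonal.*

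*Proof* The upper bounds follow from Corollary 2.1, and the lower bounds from Theorem 3.1.

For the last assertion, give each unknown $i$ of an example a new, uncoupled partner in the same subdomain. Assign it zero initial error and the diagonal entry $\lambda_{\min}(A)+\lambda_{\max}(A)-A_{ii}$. This preserves the condition number, the colouring, the inequality $A\le(2-\delta)D$ and all error norms. Rotate each pair through $\pi/4$. The method is invariant under this block diagonal orthogonal change of variables, and the resulting matrix has constant diagonal. Dividing the system by that constant does not change the iterates. ■

*Remark* For fixed $m$, the order $\kappa$ in Corollary 2.1(iii) is also attained. Take two unknowns in separate subdomains, $A=\left(\begin{smallmatrix}1&-t\\-t&1\end{smallmatrix}\right)$ with $t=(\kappa-1)/(\kappa+1)$, $B=2I$ and $e^0=(1,1)^{\mathrm T}$. Equation (4) gives $e^k=(1-1/(\kappa+1))^{mk}e^0$.

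## 4 CONCLUSION

For SPD systems, with the inner iteration started from zero, one Jacobi sweep makes the GIPF-CG method convergent whenever the block Jacobi method converges. Keeping the speed of steepest descent takes many more. By Corollaries 2.1 and 3.1, a choice $m=m(\kappa)$ gives a worst-case count $O(\kappa)$ on two-colourable partitions if and only if $\liminf_{\kappa\to\infty}m/\kappa>0$.

With the two to four sweeps recommended in Ref. [6], the worst-case count on such partitions has order $\kappa^2$, even after diagonal scaling. The steepest descent bound therefore does not extend from MSD-CG to this method. Halving each Jacobi correction restores order $\kappa$ on these partitions, with one sweep and no additional communication.

Our slow examples are specially constructed and do not contradict the experiments of Ref. [6]. We have not determined whether their orbits attract nearby ones, or whether the same slowdown occurs for discretized diffusion equations.

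### *References*

[1] Crowder, H. and Wolfe, P. (1972). Linear convergence of the conjugate gradient method. *IBM J. Res. Develop.*, **16**, 431–433.

[2] D'Ambra, P., Bernaschi, M., Carrozzo, M. G. and Thomas, S. (2026). Scalable s-step preconditioned conjugate gradient with Chebyshev basis and Gauss-Seidel Gram solve. arXiv:2603.09790.

[3] Golub, G. H. and Ye, Q. (1999). Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM J. Sci. Comput.*, **21**, 1305–1320.

[4] Grigori, L., Moufawad, S. and Nataf, F. (2016). Enlarged Krylov subspace conjugate gradient methods for reducing communication. *SIAM J. Matrix Anal. Appl.*, **37**, 744–773.

[5] Gu, T.-X., Liu, X.-P., Mo, Z.-Y. and Chi, X.-B. (2004). Multiple search direction conjugate gradient method I: Methods and their propositions. *Int. J. Comput. Math.*, **81**, 1133–1143.

[6] Gu, T.-X., Liu, X.-P., Mo, Z.-Y. and Chi, X.-B. (2004). Multiple search direction conjugate gradient method II: Theory and numerical experiments. *Int. J. Comput. Math.*, **81**, 1289–1307.

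[7] Knyazev, A. V. and Lashuk, I. (2007). Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, **29**, 1267–1280.

[8] Notay, Y. (2000). Flexible conjugate gradients. *SIAM J. Sci. Comput.*, **22**, 1444–1460.

[9] Xu, J. (1992). Iterative methods by space decomposition and subspace correction. *SIAM Rev.*, **34**, 581–613.

[10] Young, D. M. (1971). *Iterative Solution of Large Linear Systems*. Academic Press, New York.
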